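# The Price of Exact Halting: Sharp Limits to the Stability of Strongly Universal Quantum Turing Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller's strongly universal quantum Turing machine (QTM) accepts only programs that halt exactly. By his stability theorem, an input that halts up to a sufficiently small error can be traded for an exact program that is longer by a constant. We determine how small the error must be, for possibly mixed inputs of fixed length $n$ and error parameters computable from $n$.

At fixed output accuracy and halting error $\lambda 2^{-n}$, the exact program needs $n+O(1)$ qubits in the worst case if $\lambda<1$, and $2n+O(1)$ qubits if $1\le\lambda<2$. If the output accuracy $\delta$ varies and the halting error $\varepsilon$ stays a constant factor below $2^{-n}$, the overhead is bounded exactly when $\varepsilon=O(\delta^22^{-n})$. For $2^{-n}\le\varepsilon\le 1/3$, the worst-case length has order $4^n\varepsilon^2$, up to a factor $\log(1/\varepsilon)$. In particular, admitting a constant halting error turns quantum Kolmogorov complexity into half the logarithm of a classical complexity, up to an additive constant and a small change of accuracy.

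## I. Introduction

A classical computation has either stopped or it has not. A quantum computation can be in a superposition of the two, and the meaning of halting for QTMs has therefore been much debated [5], [6], [7]. The question matters most in algorithmic information theory, where no running time is known in advance.

Müller [1] adopted the strict halting condition of Bernstein and Vazirani [3]. He showed that one machine simulates all others under this condition with a constant increase in program length, and deduced the invariance of the quantum Kolmogorov complexity of Berthiaume, van Dam and Laplante [4]. In support of the strict condition, he also proved that it has some error tolerance. In this paper, we find out how much tolerance there is, and what happens beyond it.

### A. Exact and Approximate Halting

For a QTM $M$ with input $\sigma$, let $p_t(\sigma)$ be the probability of finding the control in the final state $q_f$ after $t$ steps of undisturbed unitary evolution. Following [1, Def. III.3], we call $\sigma$ *$\varepsilon$-$t$-halting* if

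$$p_t(\sigma)\ge1-\varepsilon\qquad\text{and}\qquad p_s(\sigma)\le\varepsilon\quad\text{for all }s<t.\tag{1}$$

For $\varepsilon<1/2$, there is at most one such $t$. The *output* of $\sigma$ is the qubit string on the output track at that time. Exact halting is the case $\varepsilon=0$, and only then is the output written $M(\sigma)$.

The strongly universal QTM $\mathfrak U$ of [1, Thm. I.1] has the following property. For every QTM $V$ there is a constant $c_V$ such that, whenever $V(\tau)$ is defined, some $\tau_V$ of length at most $\ell(\tau)+c_V$ satisfies

$$\|\mathfrak U(\tau_V,\delta)-V(\tau)\|_{\rm Tr}<\delta\qquad\text{for all rational }\delta>0.\tag{2}$$

The halting stability theorem ([1, Thm. III.15], proved in [2, Sec. 2.4]) concerns approximately halting inputs. It provides a computable sequence $a_n(\delta)>0$ such that the output of every $a_n(\delta)$-halting input of length $n$ is reproduced within $\delta$ by an exact program of length $n+O(1)$. We know of no earlier result on the largest possible $a_n(\delta)$.

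### B. Relation to Identification Codes

Condition (1) resembles the definition of an identification code [8], in which each message passes its own test and fails the others. At constant error, $n$ qubits identify $2^{\Theta(2^n)}$ messages with pure states [9], and $2^{\Theta(4^n)}$ with mixed states, as Winter showed [10], [11]. At small error, the relevant results are the bounds on nearly orthogonal vectors of Welch [12], Delsarte, Goethals and Seidel [13], and Alon [14]. Scott, Walgate and Sanders [15] give bounds of this kind for mixed fingerprints with one-sided error.

We use these ideas, but three further difficulties arise. Condition (1) allows both kinds of error and says nothing about later times. An exact program must reproduce the quantum information in the input as well as its halting time. Finally, the possible halting times can only be enumerated.

### C. Main Theorems

Let $\mathcal H_n$ be the space of $n$ qubits. Throughout, $\varepsilon=\varepsilon_n$ and $\delta=\delta_n$ are computable sequences of rationals in $(0,1/3]$, and $n$ is sufficiently large. Logarithms are binary.

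**Definition I.1 (Price of Exact Halting).** Let $L_M(n)$ be the least $L$ with the following property: for every state on $\mathcal H_n$ that is $\varepsilon$-halting for $M$, with output $\rho$, there is a qubit string $\tau$ such that

$$\ell(\tau)\le L\qquad\text{and}\qquad\|\mathfrak U(\tau,\delta/2)-\rho\|_{\rm Tr}<\delta .$$

The *price* is *at most* $f(n)$ if $L_M(n)\le f(n)+O(1)$ for every QTM $M$. It is *at least* $f(n)$ if $L_M(n)\ge f(n)-O(1)$ for some QTM $M$. If both hold, the price *is* $f(n)$. The constants may depend on $M$ and on the two sequences.

**Theorem I.2 (Sharp Threshold).** *Let $\delta$ be constant and $\varepsilon=\lambda2^{-n}$. The price is $n$ if $\lambda<1$, and $2n$ if $1\le\lambda<2$.*

Thus $a_n(\delta)=0.99\cdot2^{-n}$ is admissible for fixed-length inputs, whereas at $2^{-n}$ the program length doubles. The next theorem gives the dependence on the output accuracy.

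**Theorem I.3 (Below the Threshold).** *Let $\varepsilon\le\lambda2^{-n}$ for a constant $\lambda<1$, and put*

$$\mu=\max\{\varepsilon,\delta^2\},\qquad r=\frac{2^n\varepsilon}{\mu},\qquad h_n=\log\Big(1+\sqrt r+r\min\big\{1,\sqrt{\mu/\delta}\big\}\Big).\tag{3}$$

*The price is at least $n+h_n$ and at most $n+\max_{m\le n}h_m$. In particular, it is $n$ if and only if $\varepsilon=O(\delta^22^{-n})$.*

The maximum only serves to make $n$ recoverable from the program length. Formula (3) covers four regimes:

| Output accuracy | Order of $2^{h_n}$ |
|---|---|
| $\delta\ge\sqrt{2^n\varepsilon}$ | $1$ |
| $\sqrt\varepsilon\le\delta\le\sqrt{2^n\varepsilon}$ | $\sqrt{2^n\varepsilon}/\delta+2^n\varepsilon/\delta^{3/2}$ |
| $\varepsilon\le\delta\le\sqrt\varepsilon$ | $2^{n/2}+2^n\sqrt{\varepsilon/\delta}$ |
| $\delta\le\varepsilon$ | $2^n$ |

In (2), a single program serves all accuracies. By the last row, this feature has no stability at all. However fast the computable sequence $\varepsilon_n>0$ decays, such a program can require $2n-O(1)$ qubits.

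**Theorem I.4 (Above the Threshold).** *There are absolute constants $c,C>0$ such that, if $\varepsilon\ge2^{-n}$, the price is at least $\max\{2n,\,c\,4^n\varepsilon^2\}$ and at most $C\,4^n\varepsilon^2\log(1/\varepsilon)$. The lower bound holds already for classical output strings.*

To state the consequence for complexity, let $QC_M^{\delta,\varepsilon}(\rho)$ be the least $n$ such that some $\varepsilon$-halting state on $\mathcal H_n$ has an output at distance less than $\delta$ from $\rho$. Let $C^\delta(\rho)$ be the least classical Kolmogorov complexity [20] of a finite density matrix over $\mathbb Q+i\mathbb Q$ at distance less than $\delta$ from $\rho$. We read $\log 0$ as $0$.

**Corollary I.5 (Collapse at Constant Halting Error).** *Fix rationals $0<\varepsilon\le1/3$ and $0<\delta<\Delta$. Uniformly in the qubit string $\rho$,*

$$QC_M^{\delta,\varepsilon}(\rho)\ge\tfrac12\log C^\Delta(\rho)-O(1)\quad\text{for every QTM }M,$$

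$$QC_M^{\Delta,\varepsilon}(\rho)\le\tfrac12\log C^\delta(\rho)+O(1)\quad\text{for some QTM }M.$$

### D. Ideas of Proof

As in [1], an exact program consists of a prefix code word for the halting time, followed by a compressed input. We first count the halting times. Inputs with different halting times have overlap at most $4\varepsilon$. On a constant fraction of the times, this improves to almost $\varepsilon$, which locates the threshold exactly.

A minimax argument then places the inputs for each time near a small subspace. This gives the overhead $\log(1+r)$. To reach $h_n$, we fold several weakly occupied subspaces into one, and use mixed programs to preserve their coherence with the strongly occupied part.

For the lower bounds, a machine runs through a list of tests. It exposes each result in its control for one step and then undoes the test. In Theorem I.3, it also simulates $\mathfrak U$, and releases a new test only after $\mathfrak U$ has used up a further share of its program space.

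## II. Mathematical Framework

### A. Conventions

We use the QTMs and qubit strings of [1, Sec. II]. The enumeration in the reading operation of [1, Ex. II.3] is taken to be computable, and the second argument of $\mathfrak U$ is a self-delimiting classical prefix. An output read after $t$ steps has length at most $t$.

We put $d=2^n$. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm Tr}=\frac12\|\cdot\|_1$ denote the operator norm, the Hilbert–Schmidt norm and the trace distance. An *effect* is an operator $0\le A\le\mathbf 1$. We often use that

$$({\rm Tr}\,X)^2\le d\;{\rm Tr}\,X^2\qquad\text{for }X\ge0\text{ on }\mathbb C^d.\tag{4}$$

We also use Tarski's theorem: first-order statements about real numbers with rational coefficients are decidable, and algebraic witnesses to true existential statements can be computed.

### B. Classically Controlled QTMs

A *register* consists of the output cells and infinitely many work cells, each with basis $0,1,\#$. Initially, the first $n$ work cells hold the input and all other cells are blank. A *controller* is a classical algorithm that receives $n$ and issues instructions of three kinds.

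- *Gate:* permute the basis states of three cells, or apply the Hadamard gate or ${\rm diag}(1,e^{i\pi/4})$ to one cell, fixing $\#$.
- *Read:* obtain the content of a cell. We use this only on cells in a basis state.
- *Signal:* name a work cell, leaving the register unchanged.

These gates approximate every computable channel effectively, by a dilation whose environment stays in the work cells.

**Lemma II.1 (Classical Control).** *Every controller is executed by a QTM whose timing depends only on $n$ and the values read. Its halting probability vanishes except at one step per signal. At that step, it equals the probability that the named cell contains $1$, and the output track holds the output cells.*

**Proof.** The control of the QTM consists of a classical state, which includes the parity of the head position, and a buffer of three cells. A first sweep moves each input symbol to the output track. In its place, it leaves $1$ in even cells and $\#$ in odd cells. These marks and the final parity determine $n$, and do not depend on the input bits.

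The odd cells of the input track now serve as work cells. The even cells are the tape of a classical machine that runs the controller. This machine is made reversible by keeping a history, with its symbols coded in blocks and each state entered from one direction only ([17], [3, Sec. 4]).

Designated classical states swap a buffer cell with a scanned register cell, or apply a gate to the buffer. A read reversibly copies a buffer symbol into the classical state. Otherwise, the classical machine ignores the register and the buffer. It first carries the input to the work cells, and then executes the instructions.

For a signal, it fetches the named cell into the blank buffer, passes once through a reserved state $p_*$, and returns the cell. We set $q_f=(p_*,1\#\#)$.

Unused transitions are filled in by extending the local isometry to a unitary. Each step is then a unitary on the control and the scanned cell, followed by a head move determined by the new control state. Hence the time evolution is unitary. ∎

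### C. Approximate Halting Sets

On $\mathcal H_n$, we have $p_t(\sigma)={\rm Tr}\,A_t\sigma$ for computable effects $A_t$. Our upper bounds hold for arbitrary sequences of effects.

**Definition II.2 (Halting Sets and Compression Dimension).** For effects $A_1,A_2,\ldots$ on $\mathbb C^d$, let $S_t(\varepsilon)$ be the set of states $\sigma$ with

$${\rm Tr}(\mathbf 1-A_t)\sigma\le\varepsilon\qquad\text{and}\qquad{\rm Tr}\,A_s\sigma\le\varepsilon\quad\text{for all }s<t.$$

Let $N$ be the number of $t$ for which $S_t(\varepsilon)$ is nonempty. For a set $S$ of states, let $D(S,\delta)$ be the least input dimension of a channel that has an output within distance $\delta$ of every element of $S$. We put $D(\emptyset,\delta)=0$.

The sets $S_t(\varepsilon)$ are compact and convex. For a state $\tau$ and $a>0$, positivity gives

$$a\tau\le\sigma,\quad\sigma\in S_t(\varepsilon)\quad\Longrightarrow\quad\tau\in S_t(\varepsilon/a).\tag{5}$$

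## III. Construction of Exactly Halting Programs

### A. The Number of Halting Times

Let $\sigma\in S_s(\varepsilon)$ and $\tau\in S_t(\varepsilon)$ with $s<t$. Put $R=(\mathbf 1-A_s)\sigma(\mathbf 1-A_s)$, so that ${\rm Tr}\,R\le\varepsilon$. Inserting $A_s+(\mathbf 1-A_s)$ into $\|\sqrt\sigma\sqrt\tau\|_2$ yields

$$\sqrt{{\rm Tr}\,\sigma\tau}\le\sqrt{\|\sigma\|\,{\rm Tr}\,A_s\tau}+\sqrt{{\rm Tr}\,R\tau},\tag{6}$$

and therefore

$${\rm Tr}\,\sigma\tau\le2\varepsilon(\|\sigma\|+\|\tau\|)\le4\varepsilon.\tag{7}$$

Let ${\rm tail}_k(\sigma)$ be the sum of all but the $k$ largest eigenvalues of $\sigma$.

**Lemma III.1 (Rank Bound).** *Suppose that for each of $m$ times $t$, there are an integer $k_t\ge1$ and a state $\sigma_t\in S_t(\varepsilon)$ with ${\rm tail}_{k_t}(\sigma_t)>\eta>0$. Then $\sum_tk_t\le d(1+4m\varepsilon/\eta)$.*

**Proof.** Cut the eigenvalues of $\sigma_t$ off at $\eta/k_t$. The remaining trace is at least $\eta$: either the $k_t$ largest eigenvalues all reach the cutoff, or none of the others is changed. After normalization, (5) gives states $\tau_t\in S_t(\varepsilon/\eta)$ with $\|\tau_t\|\le1/k_t$. For $X=\sum_tk_t\tau_t$ and $K=\sum_tk_t$, inequalities (4) and (7) give

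$$\frac{K^2}d\le{\rm Tr}\,X^2\le K+\frac{2\varepsilon}\eta\sum_{s\ne t}(k_s+k_t)\le K\Big(1+\frac{4m\varepsilon}\eta\Big).\qquad∎$$

**Lemma III.2 (Thinning).** *Let $0<\gamma\le1$ and $8\varepsilon\le\gamma^4$, and let $\tau_t\in S_t(\varepsilon)$ for $t$ in a finite set $T$. There is a subset of size at least $\gamma^4|T|/3$ on which*

$${\rm Tr}\,\tau_s\tau_t\le\|\tau_s\|\,{\rm Tr}\,A_s\tau_t+3\gamma\varepsilon\qquad(s<t).$$

**Proof.** Put $R_s=(\mathbf 1-A_s)\tau_s(\mathbf 1-A_s)$, and call $t>s$ *bad for $s$* if ${\rm Tr}\,R_s\tau_t>\gamma^2\varepsilon$. Suppose that $k\ge1$ times are bad for $s$, and let $X$ be the sum of their states. By (7),

$$k\gamma^2\varepsilon<{\rm Tr}\,R_sX\le\varepsilon\|X\|_2\le\varepsilon\sqrt{k+4\varepsilon k^2}.$$

Hence $k<2\gamma^{-4}$. Go through $T$ in increasing order, keeping each surviving time and deleting those that are bad for it. At least $\gamma^4|T|/3$ times are kept. For these, the claim follows by squaring (6). ∎

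**Proposition III.3 (Counting Halting Times).** *Uniformly in the effects, and for large $d$:*

*(a) If $\varepsilon\le\lambda/d$ with a constant $\lambda<1$, then $N=O(d)$.*

*(b) If $\varepsilon\le\lambda/d$ with a constant $\lambda<2$, then $N=O(d^2)$.*

*(c) If $1/d\le\varepsilon\le2/5$, then $N\le2^{O(\varepsilon^2d^2\log(1/\varepsilon))}$.*

**Proof.** It suffices to bound the size of any finite set of times with states $\sigma_t\in S_t(\varepsilon)$.

(a) Fix $\gamma$ with $(1+3\gamma)\lambda<1$, and let $m$ times survive Lemma III.2. Applying (4) to the sum of their states gives $m^2/d\le m+m^2(1+3\gamma)\lambda/d$. Thus $m=O(d)$.

(b) Write $\sigma_t=c_t\psi_t+(1-c_t)\omega_t$, with $\psi_t$ a pure state and $\omega_t$ a state of norm at most $1/2$. To do so, let $\psi_t$ project onto a top eigenvector and take $c_t=\max\{0,2\|\sigma_t\|-1\}$.

Fix $\gamma$, the reciprocal of an integer, with $(1+9\gamma)\lambda<2(1-\gamma)$. Round $c_t$ and $1-c_t$ down to multiples $a$ and $b$ of $\gamma$, so that $a+b\ge1-\gamma$. Keep a constant fraction of the times with the same pair $(a,b)$.

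By (5), we may apply Lemma III.2 to the $\psi_t$ with error $\varepsilon/a$, and then to the $\omega_t$ with error $\varepsilon/b$. We skip either application if its coefficient is zero. A constant fraction of the times survives, say $m$ of them. With $x_{st}={\rm Tr}\,\psi_s\psi_t$ and $y_{st}={\rm Tr}\,\omega_s\omega_t$, we obtain for $s<t$

$$ax_{st}+2by_{st}\le{\rm Tr}\,A_s(a\psi_t+b\omega_t)+9\gamma\varepsilon\le(1+9\gamma)\varepsilon.$$

The left side is symmetric in $s,t$, and is at most $1$ for $s=t$. Put $X=\sum_t\psi_t$ and $\Sigma={\rm Tr}\,X^2=\sum_{s,t}x_{st}$. Multiplying by $x_{st}$ and summing gives

$$a\sum_{s,t}x_{st}^2+2b\sum_{s,t}x_{st}y_{st}\le m+(1+9\gamma)\varepsilon\Sigma.\tag{8}$$

The matrices $(x_{st})$ and $(y_{st}-1/d)$ are the Gram matrices of the $\psi_t$ and the $\omega_t-\mathbf 1/d$. Hence $\sum x_{st}y_{st}\ge\Sigma/d$.

Next, let $Y=\sum_t\psi_t\otimes\psi_t$, and let $Z$ be the restriction of $(X\otimes\mathbf 1+\mathbf 1\otimes X)/2$ to the symmetric subspace. Then ${\rm Tr}\,YZ=\Sigma$. Since $m^2\le d\Sigma$,

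$${\rm Tr}\,Z^2=\frac{(d+2)\Sigma+m^2}4\le\frac{(d+1)\Sigma}2.$$

By Cauchy–Schwarz, $\sum x_{st}^2={\rm Tr}\,Y^2\ge2\Sigma/(d+1)$. So (8) implies

$$\Sigma\left(\frac{2(1-\gamma)}{d+1}-\frac{(1+9\gamma)\lambda}d\right)\le m.$$

The bracket is $\Omega(1/d)$ and $\Sigma\ge m^2/d$, whence $m=O(d^2)$.

(c) The $\sigma_t$ have mutual distance at least $1-2\varepsilon\ge1/5$. Comparing volumes in the space of Hermitian matrices gives $N\le6^{d^2}$. This settles the case $\varepsilon\ge1/100$.

Otherwise, put $j=\lceil16\varepsilon d\rceil$. If $m$ of the states have ${\rm tail}_j>1/2$, then Lemma III.1 gives $mj\le d+mj/2$, so $m\le d$. Discard these states.

Truncate each remaining state to its $j$ largest eigenvalues and normalize. The result lies in $S_t(2\varepsilon)$ and has a purification $v_t\in\mathbb C^{dj}$. Inserting $A_s+(\mathbf 1-A_s)$ as before gives $|\langle v_s|v_t\rangle|^2\le8\varepsilon$.

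Now take tensor powers, as in [12], [14]. For $k=\lceil100\varepsilon dj\rceil$, the vectors $v_t^{\otimes k}$ lie in a space of dimension

$$K=\binom{dj+k-1}k\le\Big(e\Big(1+\frac1{100\varepsilon}\Big)\Big)^k\le(16\varepsilon)^{-k}.$$

Their squared overlaps are at most $(8\varepsilon)^k\le1/(2K)$. By (4) in dimension $K$, there are at most $2K$ of them. Thus $N\le d+2(16\varepsilon)^{-k}$ with $k=O(\varepsilon^2d^2)$. Finally,

$$\log d=\log(\varepsilon d)+\log(1/\varepsilon)=O\big(\varepsilon^2d^2\log(1/\varepsilon)\big).\tag{9}$$

This proves (c). ∎

### B. Compression and Folding

**Lemma III.4 (Compression to Subspaces).** *Let $N<\infty$ and $0<\eta<1$. There are projectors $P_t$ with ${\rm Tr}(\mathbf 1-P_t)\sigma\le\eta$ for all $\sigma\in S_t(\varepsilon)$, and*

$$\sum_t{\rm rank}\,P_t\le2(N+d)+16Nd\varepsilon/\eta.$$

*Moreover, $D(S_t(\varepsilon),\sqrt\eta)\le{\rm rank}\,P_t$.*

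**Proof.** Take $P_t=0$ if $S_t(\varepsilon)$ is empty. Otherwise, let $k_t\ge0$ be least such that ${\rm tail}_{k_t+1}\le\eta/2$ throughout $S_t(\varepsilon)$. Lemma III.1, applied to the times with $k_t\ge1$, gives $\sum k_t\le d(1+8N\varepsilon/\eta)$. We have

$${\rm tail}_k(\sigma)=\min\{{\rm Tr}(\mathbf 1-Q)\sigma:\ 0\le Q\le\mathbf 1,\ {\rm Tr}\,Q\le k\}.$$

By the minimax theorem, a single effect $Q$ of trace at most $k_t+1$ therefore satisfies ${\rm Tr}(\mathbf 1-Q)\sigma\le\eta/2$ on all of $S_t(\varepsilon)$. Let $P_t$ be its spectral projector for $[1/2,1]$. Then ${\rm rank}\,P_t\le2(k_t+1)$ and $\mathbf 1-P_t\le2(\mathbf 1-Q)$.

Projecting $\sigma$ by $P_t$ and normalizing moves it by at most $\sqrt\eta$, as one sees on a purification. This proves the last claim. ∎

**Lemma III.5 (Folding).** *Let $P,Q_0,\ldots,Q_{I-1}$ be mutually orthogonal projectors. Let $k_i$ be positive integers, and let $w_i>0$ with $\sum_iw_i=1$. There is a channel of input dimension*

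$$\sum_i\Big(k_i\,{\rm rank}\,P+\big\lceil{\rm rank}\,Q_i/k_i\big\rceil\Big)$$

*that has an output within $2\xi$ of each state $\sigma$ supported on $P+\sum_iQ_i$, where*

$$\xi=\sum_ik_i^2w_i^{-1}\,{\rm Tr}\,Q_i\sigma .$$

**Proof.** Split $Q_i$ into $k_i$ projectors $Q_{ij}$ of rank at most $\lceil{\rm rank}\,Q_i/k_i\rceil$. The input space is an orthogonal sum. It contains one space $\mathcal F_i$ of that dimension for each $i$, and one copy of ${\rm ran}\,P$ for each pair $(i,j)$.

Let $C_{ij}$ be a partial isometry from ${\rm ran}\,P$ onto its copy $(i,j)$, and $G_{ij}$ one from ${\rm ran}\,Q_{ij}$ into $\mathcal F_i$. Put

$$K_{ij}=C_{ij}^*+k_i^{-1/2}G_{ij}^*,\qquad E_{ij}=\sqrt{w_i/k_i}\,C_{ij}+k_iw_i^{-1/2}G_{ij}.$$

Since $\sum K_{ij}^*K_{ij}=\sum(C_{ij}C_{ij}^*+k_i^{-1}G_{ij}G_{ij}^*)\le\mathbf 1$, the $K_{ij}$ can be completed to the Kraus operators of a channel $\Phi$.

Let $Q=\sum_iQ_i$, and note that ${\rm Tr}\,Q\sigma\le\xi$. The positive operator $\tau=\sum E_{ij}\sigma E_{ij}^*$ has trace ${\rm Tr}\,P\sigma+\xi\in[1,1+\xi]$. Furthermore,

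$$K_{ij}E_{ij}=\sqrt{w_i/k_i}\,P+\sqrt{k_i/w_i}\,Q_{ij}.$$

The terms of $\Phi(\tau)$ with matching indices thus sum to $P\sigma P+P\sigma Q+Q\sigma P$ plus a positive operator. All other terms are positive. Hence

$$\Phi(\tau)=\sigma-Q\sigma Q+Y,\qquad Y\ge0,$$

and comparing traces gives ${\rm Tr}\,Y=\xi$. It follows that $\|\Phi(\tau)-\sigma\|_1\le2\xi$. Normalizing $\tau$ changes $\Phi(\tau)$ by at most $\xi$ in the same norm. ∎

**Proposition III.6 (Total Dimension Below the Threshold).** *Under the assumptions of Theorem I.3, $\sum_tD(S_t(\varepsilon),\delta)=O(d\,2^{h_n})$, uniformly in the effects.*

**Proof.** Multiplying $\varepsilon$ or $\delta$ by a constant changes (3) by $O(1)$, so it suffices to achieve accuracy $O(\delta)$. By Proposition III.3, $N=O(d)$. We suppress the index $t$, and *total* means summed over the $N$ times.

If $\mu=\delta^2$, take $P^{(0)}$ from Lemma III.4 with $\eta=\mu$. Otherwise $r=d$, and we take $P^{(0)}=\mathbf 1$. In either case, projection by $P^{(0)}$ has accuracy $\delta$ and total rank $O(d(1+r))$.

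Put $\kappa=\min\{\sqrt r,\sqrt{\delta/\mu}\}$. If $\kappa<4$, then $1+r=O(2^{h_n})$ and we are done. Otherwise, choose $k=4^I$ with $k\le\kappa<4k$.

For $1\le i\le I$, take $P^{(i)}$ from Lemma III.4 with $\eta=16^i\mu\le\delta$. Since $16^I\le r$, the total rank of $P^{(i)}$ is $O(dr16^{-i})$ for $0\le i\le I$. These bounds persist when we replace ${\rm ran}\,P^{(i)}$ by the span of the ranges of $P^{(i)},\ldots,P^{(I)}$. So we may assume that the projectors are nested.

Project each input by $P^{(0)}$ and normalize. Then apply Lemma III.5 with

$$P=P^{(I)},\qquad Q_i=P^{(i)}-P^{(i+1)},\qquad k_i=\lceil8^{-i}k\rceil,\qquad w_i\propto2^{-i}+2^{i-I}.$$

The normalizing sum for the $w_i$ is at most $3$, so $k_i^2/w_i\le6(32^{-i}k^2+2^{I-i})$. The projected input has weight at most $2\cdot16^{i+1}\mu$ on $Q_i$. Therefore

$$\xi\le192\mu\sum_{i<I}\big(2^{-i}k^2+2^I8^i\big)\le576\mu k^2\le576\delta.$$

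As $\sum_ik_i\le3k$ and $I\le k\le r/k$, the total input dimension is

$$O\Big(k\cdot\frac{dr}{k^2}+\sum_{i<I}\frac{dr}{2^ik}+dI\Big)=O\Big(\frac{dr}k\Big).$$

Finally, $r/k\le4\max\{\sqrt r,\,r\sqrt{\mu/\delta}\}=O(2^{h_n})$, because $\mu<\delta$ here. ∎

### C. Proof of the Upper Bounds

The following coding step is Müller's, with general channels in place of his decompression isometries.

**Lemma III.7 (Coding).** *Let $f:\mathbb N\to\mathbb N$ be computable and injective, and let $\varepsilon'_n>\varepsilon_n$ be a computable sequence of rationals. Suppose that $\sum_tD(S_t(\varepsilon'_n),\delta_n/4)\le2^{f(n)}$ for every sequence of effects on $\mathcal H_n$. Then the price is at most $f(n)$.*

**Proof.** Given $M$, compute rational effects $A_t$ within $\varepsilon'-\varepsilon$ of its true effects in operator norm. Every $\varepsilon$-$t$-halting input lies in the resulting set $S_t(\varepsilon')$. By Tarski's theorem, we can compute $D_t=D(S_t(\varepsilon'),\delta/4)$ and a channel $\Phi_t$ that attains it.

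For the times with $D_t\ge1$, the lengths $f(n)+1-\lceil\log D_t\rceil$ satisfy the Kraft inequality. By [1, Lemma III.12], prefix-free words $c_t$ of these lengths can be assigned one after another. A program consists of $c_t$ followed by an input for $\Phi_t$, and has length $f(n)+1$.

A controller recovers $n$ from this length. It generates the code words and compares each with the program, stopping a comparison at the first mismatch. Since the code is prefix-free, only classical bits are read.

Having found $t$, it applies $\Phi_t$, followed by the channel that gives the output of $M$ at time $t$, with total implementation error at most $\delta/4$. It then signals on a cell set to $1$. The QTM $V$ from Lemma II.1 halts exactly, with output within $\delta/2$ of the desired one. Now use (2). ∎

**Proof of the upper bounds in Theorems I.2–I.4.** For Theorem I.2, take $\varepsilon'=\lambda'/d$ with $\lambda'$ slightly larger than $\lambda$. Lemma III.4 with $\eta=\delta^2/16$ gives total dimension $O(N+d)$. By Proposition III.3(a) and (b), we may take $f(n)=n+{\rm const}$ or $f(n)=2n+{\rm const}$, respectively.

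For Theorem I.3, let $\varepsilon'/\varepsilon$ be a constant slightly above $1$, and use Proposition III.6. Compute integers $g_m$ with $h_m\le g_m\le h_m+2$. The function $f(n)=n+\max_{m\le n}g_m+{\rm const}$ is strictly increasing, so Lemma III.7 applies.

For Theorem I.4, take $\varepsilon'=6\varepsilon/5$. The total dimension is at most $Nd$, and Proposition III.3(c) and (9) give the required bound on its logarithm. To make $f$ injective, raise each value to the first one not used before. This adds at most $n$, which (9) absorbs. ∎

## IV. Construction of Machines That Are Expensive to Simulate

### A. Test Machines

**Lemma IV.1 (Test Machine).** *Suppose that an algorithm, given $n$, computes a rational $\eta>0$ and enumerates pairs $(\Pi_j,\Lambda_j)$. Here $\Pi_j$ is a projector on $\mathcal H_n$, and $\Lambda_j$ is a channel from $\mathcal H_n$ to qubit strings of bounded length, both with algebraic entries. Then there is a QTM with the following property.*

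*If $\sigma$ is supported on $\Pi_j$ and ${\rm Tr}\,\Pi_i\sigma\le\varepsilon_0$ for all $i<j$, then $\sigma$ is $(\varepsilon_0+\eta)$-halting, with output within $\eta$ of $\Lambda_j(\sigma)$.*

*If the algorithm supplies exact circuits for flipping a bit conditioned on each $\Pi_i$, then $\sigma$ is $\varepsilon_0$-halting. If $\Lambda_j$ always outputs one classical string, that string is written exactly.*

**Proof.** For each pair in turn, the controller flips a fresh flag conditioned on $\Pi_j$. It then applies a dilation of $\Lambda_j$ that writes on the output cells and does not touch the flag. These operations are approximated with total error at most $\eta$, or performed exactly in the stated cases.

The controller now signals on the flag and runs the circuit backwards. This restores the register exactly, so errors do not accumulate. The halting probability is within $\eta$ of ${\rm Tr}\,\Pi_i\sigma$ at the $i$-th signal, and zero between signals. Finally, the ideal flip leaves a state supported on $\Pi_j$ unchanged, which gives the claim about the output. ∎

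Consider now the programs of length at most $L$. They are states on a space $\mathcal H_{\le L}$ of dimension less than $2^{L+1}$. Those on which $\mathfrak U(\cdot,\delta/2)$ halts exactly at time $t$ are the states on a subspace, and these *halting spaces* are mutually orthogonal [1, Thm. III.2].

Measure which halting space is occupied and run the machine for the corresponding time, with a fixed output on the orthogonal complement. This defines a channel $\Phi_L$ that agrees with $\mathfrak U(\cdot,\delta/2)$ wherever the latter is defined. The following counting argument is standard; compare [18].

**Lemma IV.2 (Counting Outputs).** *If $J$ distinct classical strings are each within $1/3$ of an output of $\Phi_L$, then $J\le3\cdot2^L$.*

**Proof.** The $J$ effects $\Phi_L^*(|x\rangle\langle x|)$ each have norm at least $2/3$, and their sum is at most $\mathbf 1$. Take traces. ∎

### B. At and Above the Threshold

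**Proof of the lower bounds in Theorems I.2 and I.4.** Let $\Lambda_j$ output the $j$-th binary string. By Lemmas IV.1 and IV.2, any list of $J$ tests, each with an $\varepsilon$-halting input, forces $L_M(n)\ge\log J-2$.

The computational basis gives $J=2^n$ with no halting error. So the price is always at least $n$.

If $\varepsilon\ge2^{-n}$, use the projectors onto the $4^n$ vectors of Lemma A.1. Each test has an exact circuit: undo the preparation of the vector, flip the flag conditioned on $0^n$, and redo the preparation. So the price is at least $2n$, even at $\varepsilon=2^{-n}$.

If $k=\lfloor\varepsilon d/4\rfloor\ge1$, Lemma A.2 provides $2^{\lfloor k^2/5\rfloor}$ tests with $\varepsilon_0=\varepsilon/2$. An algebraic family of this kind can be computed by Tarski's theorem, and we take $\eta=\varepsilon/2$. Using the longer of the last two lists for each $n$ proves Theorem I.4. ∎

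**Proof of Corollary I.5.** Put $\eta=\min\{1/12,(\Delta-\delta)/2\}$. The states on $\mathcal H_n$ have a computable $\eta$-net of size $2^{O(4^n)}$. A net point near an $\varepsilon$-$t$-halting input has halting probability at most $5/12$ before $t$, and at least $7/12$ at $t$. So $n$ and the index of that point suffice to compute $t$, and then the output to within $2\eta$. Thus $QC_M^{\delta,\varepsilon}(\rho)=n$ implies $C^\Delta(\rho)=O(4^n)$.

Conversely, the last construction above has at least $2^{c'4^n}$ tests for some rational $c'>0$ and all large $n$. Enumerate the density matrices printed by classical programs of length less than $\lfloor c'4^n\rfloor$, and let $\Lambda_j$ prepare the $j$-th of them. Apply Lemma IV.1 with error $\min\{\varepsilon/2,\Delta-\delta\}$. Then $C^\delta(\rho)<\lfloor c'4^n\rfloor$ implies $QC_M^{\Delta,\varepsilon}(\rho)\le n$. ∎

### C. Below the Threshold

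**Proof of the lower bound in Theorem I.3.** For those $n$ with $r<10^5$, we have $h_n=O(1)$ and use the computational basis tests. Suppose that $r\ge10^5$, so that $\mu=d\varepsilon/r\le10^{-5}$. Put $m=d/2$ and $\theta=8\sqrt\mu$, and let $\nu$ be the largest power of two not exceeding $r/10^5$.

*The tests.* Write $\mathcal H_n=\mathbb C^m\oplus\mathbb C^m$. Let $e_1,\ldots,e_m$ be the standard basis of the first summand. In the second, compute subspaces $W_1,\ldots,W_m$ of dimension $\nu$ as in Lemma A.3. Let $\Pi_j$ project onto $\mathbb Ce_j\oplus W_j$. For a unit vector $\chi\in W_j$, the input

$$\psi_{j,\chi}=\sqrt{1-\theta^2}\,e_j+\theta\chi$$

is supported on $\Pi_j$. It passes any other test with probability at most $84\theta^2\nu/m\le\varepsilon/2$.

The channel $\Lambda_j$ prepends the string $1^{t_j+1}$ to the input, for a number $t_j$ chosen below. We apply Lemma IV.1 with $\eta=\min\{\varepsilon/2,\delta\}$.

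Since $8\delta\le\theta\le1/2$, Lemma A.4 applies with accuracy $2\delta$. Its constant satisfies $\alpha\ge\min\{1,\mu/\delta\}/18$. So a channel that approximates all the states $\Lambda_j(\psi_{j,\chi})$ within $2\delta$, for one fixed $j$, has input dimension

$$D\ge c_0\,2^{h_n},\tag{10}$$

where $c_0>0$ is an absolute rational constant. Compute an integer $L$ such that $\beta=2^{L+1}/m$ satisfies $c_02^{h_n}/4\le\beta<c_02^{h_n}$. Then $L=n+h_n-O(1)$.

*The schedule.* We adapt the familiar argument in which a halting probability is approximated from below [20]. Let $F_t$ be the effect on $\mathcal H_{\le L}$ for the following event: an observer who tests for $q_f$ after each step of $\mathfrak U(\cdot,\delta/2)$ first finds it at step $t$.

These effects are computable, and $\sum_tF_t\le\mathbf 1$. Moreover, $F_t$ acts as the identity on the halting space for time $t$, so that space has dimension at most ${\rm Tr}\,F_t$. Put

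$$w(t)=\sum_{s\le t}{\rm Tr}\,F_s\le m\beta.$$

The enumeration begins with test $1$ and $t_1=0$. For $j=2,\ldots,m$ in turn, it searches for a time $t_j$ with $w(t_j)>(j-1)\beta$, a semidecidable condition. If it finds one, it releases test $j$.

*The last test.* Let $j$ be the last test ever released. Then $w(t_j)\ge(j-1)\beta$, while $w(t)\le j\beta$ for all $t$. The halting spaces for the times after $t_j$ therefore have total dimension at most $\beta$.

Suppose that $L_M(n)\le L$. Every $\psi_{j,\chi}$ is $\varepsilon$-halting, so every $\Lambda_j(\psi_{j,\chi})$ is within $2\delta$ of the output of an exact program of length at most $L$. Such a program cannot halt by time $t_j$, since its output would then be too short, and hence orthogonal to the target.

All these programs thus lie in a subspace of dimension at most $\beta$. The restriction of $\Phi_L$ to that subspace contradicts (10). Hence $L_M(n)>L$.

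For the last sentence of the theorem, note that $h_n$ is bounded exactly when $r=\min\{2^n,2^n\varepsilon/\delta^2\}$ is bounded. ∎

## V. Summary and Perspectives

For fixed-length inputs and fixed output accuracy, halting stability holds at every constant fraction of $2^{-n}$ below one, and fails at $2^{-n}$. When the accuracy varies, the right tolerance has order $\delta^22^{-n}$. A different universal machine cannot do better, because the lower bounds use nothing about $\mathfrak U$ except that it is a QTM.

Corollary I.5 gives a further reason to insist on exact halting. With a constant error in (1), every classical string of length $m$ has a program of $\frac12\log m+O(1)$ qubits. This does not conflict with Holevo's bound, since the string is available only to an observer who knows when to look.

Our test machines use the fact that amplitude may leave $q_f$ again, as the model of [1] permits. We make no claim about models with an irreversible halting flag, such as [6].

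Two questions remain open. One is whether the factor $\log(1/\varepsilon)$ in Theorem I.4 is needed; it parallels the gap for nearly orthogonal vectors in [14]. The other is whether the price at $\varepsilon=\lambda2^{-n}$ continues to rise in steps for $\lambda\ge2$.

## Appendix

The first lemma is the construction of mutually unbiased bases due to Wootters and Fields [16]. We include it to exhibit exact circuits.

**Lemma A.1 (Unbiased Bases).** *There are $4^n$ unit vectors in $\mathcal H_n$ with pairwise squared overlaps at most $2^{-n}$. Each is prepared exactly by a computable circuit of our gates.*

**Proof.** Identify $\{0,1\}^n$ with the field $\mathbb F_{2^n}$ by choosing a basis. For $a\in\mathbb F_{2^n}$, let $B_a$ be the symmetric $0$–$1$ matrix of the bilinear form ${\rm tr}(axy)$. For $b\in\{0,1\}^n$, put

$$u_{a,b}=2^{-n/2}\sum_xi^{\,x^TB_ax+2b\cdot x}|x\rangle.$$

Modulo $4$, the exponent depends only on $x$ modulo $2$. Vectors with the same $a$ are orthogonal. For $a\ne a'$, let $q(x)$ be the difference of the two exponents. Then

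$$\Big|\sum_xi^{q(x)}\Big|^2=\sum_yi^{q(y)}\sum_x(-1)^{{\rm tr}((a+a')xy)}=2^n,$$

since only $y=0$ contributes. Each vector is prepared by Hadamard gates, gates ${\rm diag}(1,i)$ and controlled sign flips. ∎

The next construction is Winter's [11, Prop. 10].

**Lemma A.2 (Mixed Identification Codes).** *For $1\le k\le d$, there are $J=2^{\lfloor k^2/5\rfloor}$ states $\sigma_j$ on $\mathbb C^d$ whose support projectors satisfy ${\rm Tr}\,\Pi_i\sigma_j\le2k/d$ for $i\ne j$.*

**Proof.** For a uniformly random unit vector $v\in\mathbb C^K$ and a projector $P$ of rank at most $q$, we have [10, Lemma 18]

$$\Pr\big[\langle v|P|v\rangle\ge2q/K\big]\le e^{-(1-\ln2)q}.$$

Let the $\sigma_j$ be the reduced states of independent random unit vectors in $\mathbb C^d\otimes\mathbb C^k$. Apply the bound with $P=\Pi_i\otimes\mathbf 1$ and $q=k^2$. The probability that some pair fails is at most $J^2e^{-0.3k^2}<1$. ∎

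**Lemma A.3 (Nearly Orthogonal Subspaces).** *Let $\nu\le m$ be powers of two, with $m\ge2$. There are $m$ subspaces of $\mathbb C^m$ of dimension $\nu$ whose projectors satisfy $\|P_iP_j\|^2\le84\nu/m$ for $i\ne j$.*

**Proof.** If $\nu^2\le m$, take subspaces $\mathbb C^\nu\otimes u$, with $u$ from Lemma A.1 in dimension $m/\nu$. There are $(m/\nu)^2\ge m$ of these.

Otherwise, take independent uniformly random rotations of one subspace, together with a $1/4$-net of its unit sphere of size at most $9^{2\nu}$. The norm $\|P_iP_j\|$ is at most twice the largest overlap between points of the two nets.

The squared overlap of two independent random unit vectors exceeds $z$ with probability at most $e^{-(m-1)z}$. Take $z=21\nu/m$. There are fewer than $\nu^4/2\le4^\nu$ pairs of subspaces, so the failure probability is at most $(4\cdot9^4e^{-10.5})^\nu<1$. ∎

**Lemma A.4 (Input Dimension Bound).** *Let $e$ be a unit vector orthogonal to a subspace $W$ of dimension $\nu\ge1$, and let $0<4\eta\le\theta\le1/2$. Suppose that a channel $\Phi$ with input dimension $D$ has an output within $\eta$ of $\sqrt{1-\theta^2}\,e+\theta\chi$ for every unit vector $\chi\in W$. Then*

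$$D^2\ge\max\{\nu,\ \alpha\nu^2/8\},\qquad\text{where}\quad\alpha=\frac{\theta^2}{9(\theta^2+\eta)}.$$

**Proof.** Put $K_\chi=\Phi^*(|\chi\rangle\langle e|)$ and $Q=\Phi^*(P_W)$, where $P_W$ projects onto $W$. The Schwarz inequality for unital completely positive maps gives $K_\chi K_\chi^*\le\Phi^*(|\chi\rangle\langle\chi|)$. Hence $K_\chi=Q^{1/2}Z_\chi$ for $Z_\chi=Q^{-1/2}K_\chi$, with the inverse taken on the support of $Q$. For any orthonormal basis $(\chi_i)$ of $W$, it also follows that

$$\sum_i\|Z_{\chi_i}\|_2^2\le D.\tag{11}$$

Let $\tau$ be an input that serves the unit vector $\chi$. Then ${\rm Tr}\,\tau Q\le\theta^2+\eta$, and

$$|{\rm Tr}\,\tau K_\chi|\ge\theta\sqrt{1-\theta^2}-2\eta\ge\theta/3.$$

Since $|{\rm Tr}\,\tau K_\chi|^2\le{\rm Tr}\,\tau K_\chi K_\chi^*\le\|Z_\chi\|^2\,{\rm Tr}\,\tau Q$, we obtain $\|Z_\chi\|^2\ge\alpha$. In particular, the linear map $\chi\mapsto Z_\chi$ is injective, so $D^2\ge\nu$.

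By (11), the quadratic form $\|Z_\chi\|_2^2$ is at most $2D/\nu$ on the unit sphere of a subspace of dimension at least $\nu/2$. The image of that subspace is a space $\mathcal Z$ of $D\times D$ matrices with

$$\dim\mathcal Z\ge\frac\nu2,\qquad\|Z\|_2^2\le\frac{2D}{\alpha\nu}\|Z\|^2\quad\text{for all }Z\in\mathcal Z.\tag{12}$$

We finish with a perturbation argument of the kind used to bound ranks of extreme matrices [19]. Choose a contraction $Z\in\mathcal Z$ of largest Hilbert–Schmidt norm, and let $j$ be the number of its singular values equal to $1$.

Require that a matrix $Y$ annihilate the corresponding $j$ right singular vectors, and that its range be orthogonal to the $j$ left ones. These are at most $2Dj$ linear conditions. If a nonzero $Y\in\mathcal Z$ satisfied them, both $Z+uY$ and $Z-uY$ would be contractions for small $u>0$. One of them would have a larger Hilbert–Schmidt norm than $Z$.

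Hence $\nu/2\le2Dj$. By (12), $j\le\|Z\|_2^2\le2D/(\alpha\nu)$. Together, these give $D^2\ge\alpha\nu^2/8$. ∎
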